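\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\operatorname{MSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Biasing Density Is a Near-Optimal Experimental Design\\
for Failure Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-stage methods for failure probability estimation draw every
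evaluation of an expensive limit state from the current biasing density, and
train a Gaussian process surrogate on those same points. We prove that,
with a square-root biasing density, this is nearly as good as the best
possible experimental design. Suppose that some surrogate-guided importance
sampler, with any adaptive training rule, attains mean squared error $V$
under the prior from $n$ evaluations. Then the single-stage sampler is
unbiased and attains error $V$ from $O(n\log(1/V)\log\log(1/V))$
evaluations. The constant is absolute: the result holds for every kernel,
dimension, input distribution and threshold, even if the competitor can
measure derivatives or arbitrary linear functionals. The sampler needs no
acquisition function and no forced exploration. We also show that the
overhead is sharp up to $\log\log$ factors, and that an exponent larger than
$1/2$ in the biasing density can cost a power of the inverse failure
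probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $g:\X\to\mathbb R$ be an expensive limit state function, let $p$ be the
known distribution of its input, and let $t$ be a threshold. We want to
estimate
\[
P_F=p(F),\qquad F=\{x\in\X: g(x)>t\},
\]
from few evaluations of $g$. Crude Monte Carlo needs about $1/P_F$
evaluations to observe one failure. Importance sampling (IS) draws from a
biasing density instead, and this density is commonly built from a Gaussian
process (GP) surrogate for $g$.

The evaluations then have two jobs, namely training the surrogate and
estimating $P_F$. Two-stage methods keep the jobs apart. They first place
training points with an acquisition function, and then freeze the surrogate
and sample. Renganathan and Booth~\cite{RB} argue for a single stage, in
which every new point is drawn from the current biasing density and fed back
to the surrogate. Their experiments support this view. Their convergence
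theorem, however, assumes that the surrogate error tends to zero, and they
leave bounds on the number of evaluations open.

The underlying question is whether points chosen only to be good importance
samples can train a surrogate as well as points chosen for that purpose. For
a general prior on $g$, they cannot. The value of $g$ at one point of
negligible probability might encode the location of $F$, and a sampler would
never look there. We prove that for a Gaussian prior no design can gain much
in this way. One fixed sampler competes with all designs, on all problems,
at a nearly logarithmic overhead.

\subsection{Related work}

Two-stage surrogate methods include \cite{Dubourg,Peherstorfer}. GP-guided
adaptive IS goes back at least to Dalbey and Swiler~\cite{DS}. Recent error
bounds for learned proposals \cite{AKW,GK} express the estimation error
through the error of the surrogate or of the proposal. On the design side,
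stepwise uncertainty reduction \cite{Bect12} is known to be consistent
\cite{BBG}, level set estimation has bounds in terms of information gain
\cite{Gotovos}, and optimal deterministic rates are known for Lipschitz
limit states \cite{BCGM}. We know of no earlier result that compares a
surrogate-guided importance sampler with the best adaptive design for the
same problem.

The closest result in spirit concerns a linear problem. Sampling in
proportion to the posterior variance gives a near-optimal low-rank
approximation of any kernel \cite{DV,CETW}. There the quality of a design
does not depend on the observed values. Here it does, and in the rare-event
regime the mean squared error can be dominated by very unlikely
observations.

Several of our ingredients are borrowed. The square-root density is known to
be optimal for fixed conditional failure probabilities \cite{CBC,Uesato}. The
martingale argument for unbiasedness is standard \cite{OZ}, and averaging
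the second half of the draws appears in \cite{TK}.
Proposition~\ref{prop:lower} is a sequential relative of the Godambe--Joshi
bound \cite{GJ}. Treating uncertainty as a supermartingale follows
\cite{BBG}. Running the competing design from the sampler's current state is
the usual device for analysing greedy policies \cite{GolovinKrause}, although
we do not assume the diminishing-returns property used there.

\subsection{Contributions}

\begin{enumerate}
\item We give a lower bound on the error of every surrogate-guided
importance sampler, single-stage or two-stage, in terms of one uncertainty
functional (Proposition~\ref{prop:lower}).
\item We prove that sampling from the square-root biasing density reduces
this functional nearly as fast as any adaptive design
(Theorem~\ref{thm:main}). This is our main result. It gives non-asymptotic
evaluation counts for rare events, and it persists when $p$ is replaced by a
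finite pilot sample.
\item We show that the overhead is nearly sharp
(Proposition~\ref{prop:sharp}), and that the exponent in the biasing density
matters (Proposition~\ref{prop:alpha}).
\item We show that, with fixed weights, reusing training points in the
estimator saves at most a fraction $1/e$ of the budget, up to rounding
(Proposition~\ref{prop:reuse}).
\end{enumerate}

Section~\ref{sec:background} sets up the model, and
Section~\ref{sec:method} defines the sampler. Sections~\ref{sec:theory}
and~\ref{sec:limits} state the guarantees and their limits, and
Section~\ref{sec:conclusions} concludes. Longer proofs are in the appendix.
Throughout, $c$ and $C$ denote positive absolute constants.

\section{Background}
\label{sec:background}

\subsection{Gaussian process surrogates}

Let $\Hh$ be a separable Hilbert space with orthonormal basis $(b_j)$. Let
$\xi(f)=\sum_j\xi_j\ip{f}{b_j}$, with $\xi_j$ independent standard normal
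variables. Our only modelling assumption is that
\[
g(x)=\mu_0(x)+\xi(f_x),
\]
where $\mu_0$ and $x\mapsto f_x\in\Hh$ are known and measurable. The kernel
is $\ip{f_x}{f_y}$. Every continuous kernel on a subset of $\mathbb R^d$ has
this form. The distribution $p$ is arbitrary, and all proposal densities are
taken with respect to $p$.

A \emph{measurement} returns $\xi(f)$ for a chosen $f\in\Hh$. Examples are a
value, a derivative or an integral of $g$, and the output of a jointly
Gaussian low-fidelity model. A \emph{design} chooses each measurement from
the history $\D$ and fresh randomness. Given $\D$, the process $\xi$ is
known on the span of the measured vectors and keeps its prior law on the
orthogonal complement. Write $\mu$ and $\sigma^2$ for the posterior mean and
variance of $g$, and set
\[
\pi(x)=\Pp(x\in F\mid\D),\qquad \tau(x)=\min\{\pi(x),1-\pi(x)\}.
\]
Thus $\tau(x)$ is the probability that the surrogate failure set
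$\widehat F=\{\mu>t\}$ misclassifies $x$. We measure uncertainty by
\[
u(\D)=\int\sqrt{\tau}\,dp,\qquad \bar u(\D)=\int\sqrt{\pi}\,dp.
\]
A subscript $k$ refers to the history after $k$ measurements. The benchmark
for training is
\[
U_n=\inf\big\{\E\,u(\D)^2:\ \D\text{ comes from a design with $n$
measurements}\big\}.
\]

\begin{lemma}[Monotonicity]
\label{lem:mono}
Let $\D'$ extend $\D$, and let $w\ge0$ be a bounded function determined by
$\D$. Then
\[
\E\Big[\Big(\int w\sqrt{\tau'}\,dp\Big)^2\,\Big|\,\D\Big]
\le\Big(\int w\sqrt{\tau}\,dp\Big)^2,
\]
and the same holds with $\pi$ in place of $\tau$. In particular, $u_k^2$,
$\bar u_k^2$, $u_k$ and $\bar u_k$ are supermartingales under every design.
\end{lemma}

\begin{proof}
We have $\E[\pi'(x)\mid\D]=\pi(x)$, so $\E[\tau'(x)\mid\D]\le\tau(x)$.
Cauchy--Schwarz gives
$\E[\sqrt{\tau'(x)\tau'(y)}\mid\D]\le\sqrt{\tau(x)\tau(y)}$, and likewise for
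$\pi$. Integrate against $w(x)w(y)$. The claim for $u_k$ and $\bar u_k$
follows from Jensen's inequality.
\end{proof}

\subsection{Adaptive importance sampling}

We judge an estimator by $\MSE(\widehat P)=\E(\widehat P-P_F)^2$, averaged
over the prior and the sampling. For an unbiased estimator, this is the
prior mean of the sampling variance. Our competitors are the following.

\begin{definition}
\label{def:class}
A \emph{surrogate-guided importance sampler with budget $n$} is a design
with $n$ steps, each of one of two kinds.
\begin{itemize}
\item A \emph{training step} makes any measurement, and sets $w_i=0$ and
$Z_i=0$.
\item A \emph{draw} uses the history to choose a density $q_i$, a weight
function $w_i$ and a control variate $h_i$. It samples $X_i\sim q_i$,
evaluates $g(X_i)$, and sets
\[
Z_i=\int w_ih_i\,dp+\frac{w_i(X_i)\,(\one_F-h_i)(X_i)}{q_i(X_i)}.
\]
\end{itemize}
The functions $w_i,h_i$ are bounded by some deterministic constant. Almost
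surely and $p$-almost everywhere, we require $\sum_iw_i=1$, and $q_i>0$
wherever $w_i(\one_F-h_i)\ne0$. The estimate is $\widehat P=\sum_iZ_i$.
\end{definition}

This class contains two-stage IS with any acquisition function and any
family of proposals. It also contains stratified sampling, multiple IS with
proposals fixed after training, multifidelity control variates, and fully
adaptive IS with weights chosen before each draw.

\begin{proposition}[Lower bound]
\label{prop:lower}
Every estimator in Definition~\ref{def:class} is unbiased given $g$, almost
surely, and satisfies
\begin{equation}
\label{eq:lower}
\MSE(\widehat P)\ \ge\
\frac12\,\E\sum_{\mathrm{draws}\ i}\int_{q_i>0}
\frac{w_i^2\,\pi_i(1-\pi_i)}{q_i}\,dp
\ \ge\ \frac{\E\,u_n^2}{4n}\ \ge\ \frac{U_n}{4n}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Square-root adaptive importance sampling}
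\label{sec:method}

\subsection{Proposal densities}

The proposal in \cite{RB} approximates a density proportional to
$\pi^\alpha$ and mixes it with $p$. We take $\alpha=1/2$ and omit the
mixture, which gives the \emph{plain} proposal $q=\sqrt\pi/\bar u$. Following
the multifidelity decomposition in \cite{RB}, one can also compute
$p(\widehat F)$ from the surrogate and sample only the correction. The event
to be sampled is then a misclassification, which gives the
\emph{multifidelity} proposal $q=\sqrt\tau/u$.

\subsection{GP and failure probability updates}

Algorithm~\ref{alg:main} gives both versions. Its only parameter is the
budget, and the sampling rule does not depend on it.

\begin{algorithm}[ht]
\caption{Square-root adaptive importance sampling with $2N$ evaluations}
\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,2N$}
\State \textbf{Multifidelity version:} set $q=\sqrt{\tau_{k-1}}/u_{k-1}$ and
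$h=\one_{\{\mu_{k-1}>t\}}$.
\State \textbf{Plain version:} set $q=\sqrt{\pi_{k-1}}/\bar u_{k-1}$ and
$h=0$.
\State If the normalizing constant is zero, set $q=1$.
\State Draw $X_k\sim q$, evaluate $g(X_k)$, and update the GP.
\State Set $Y_k=\int h\,dp+(\one_F-h)(X_k)/q(X_k)$.
\EndFor
\State \Return $\frac1N\sum_{k=N+1}^{2N}Y_k$, denoted
$\widehat P^{\rm MF}_N$ or $\widehat P^{\rm IS}_N$ respectively.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:var}
Both estimators are unbiased given $g$, almost surely, and
\[
\MSE(\widehat P^{\rm MF}_N)\le \E\,u_N^2/N,\qquad
\MSE(\widehat P^{\rm IS}_N)\le \E\,\bar u_N^2/N.
\]
\end{lemma}

\begin{proof}
The set where $q=0$ and $\one_F\neq h$ has expected $p$-measure zero. Hence
$\E[Y_k\mid\xi,\D_{k-1}]=P_F$, and the errors $Y_k-P_F$ are martingale
differences. In the multifidelity version,
\[
\E(Y_k-P_F)^2\le\E\Big(Y_k-\int h\,dp\Big)^2
=\E\int_{q>0}\frac{\tau_{k-1}}{q}\,dp=\E\,u_{k-1}^2 .
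\]
For $k>N$ this is at most $\E\,u_N^2$, by Lemma~\ref{lem:mono}. The plain
version is identical.
\end{proof}

If the kernel is strictly positive definite, $q$ can vanish only at points
already evaluated. The estimators are then unbiased for \emph{every}
measurable $g$, whether or not the prior is correct.

\section{Theoretical properties}
\label{sec:theory}

\begin{theorem}[Near-optimality of the single-stage sampler]
\label{thm:main}
There is an absolute constant $C$ with the following property. For every
Gaussian prior, input distribution and threshold, and all $n\ge1$, $L\ge3$
and $N\ge C\,nL\log L$, the two versions of Algorithm~\ref{alg:main} satisfy,
respectively,
\begin{equation}
\label{eq:main}
\E\,u_N^2\le C\,(U_n+e^{-L}),\qquad
\E\,\bar u_N^2\le C\,(U_n+\E P_F^2+e^{-L}).
\end{equation}
Moreover, if any surrogate-guided importance sampler with budget $n$ has
mean squared error at most $V=e^{-L}$, then
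\begin{equation}
\label{eq:compete}
\MSE(\widehat P^{\rm MF}_N)\le V,\qquad
\MSE(\widehat P^{\rm IS}_N)\le V+C\,\frac{\E P_F^2}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:step} and~\ref{app:main}.
\end{proof}

For relative accuracy $\varepsilon$ at a probability of order $P$, we have
$L\approx2\log(1/(\varepsilon P))$. So the overhead is nearly logarithmic in
the rarity of the event. The sampler needs no knowledge of $n$, $V$ or the
competing design. In particular, the multifidelity version inherits, up to
logarithmic factors, every polynomial rate attained by any method in
Definition~\ref{def:class}.

Any convenient design bounds $U_n$ and so gives an explicit evaluation
count. Here is the simplest choice.

\begin{corollary}[Evaluations needed for a rare event]
\label{cor:count}
Assume $\E P_F^2>0$, and let $L=\max\{3,\log(1/\E P_F^2)\}$. Suppose that
every $f_x$ lies within distance $\delta>0$ of one $n$-dimensional subspace,
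and that
\[
\E\big[\,p(|g-t|\le4\delta\sqrt L)^2\,\big]\le K\,\E P_F^2 .
\]
Then for $N\ge CnL\log L$, both estimators have mean squared error at most
$C(1+K)\,\E P_F^2/N$.
\end{corollary}

\begin{proof}
Measure a basis of the subspace, so that $\sigma\le\delta$. Where
$|\mu-t|>2\delta\sqrt L$, we have $\sqrt\tau\le e^{-L}$. Therefore
\[
u\le e^{-L}+p(|g-t|\le4\delta\sqrt L)+p(|g-\mu|>2\delta\sqrt L).
\]
The last term lies in $[0,1]$ and has mean at most $2e^{-2L}$. So
$U_n\le3K\,\E P_F^2+9e^{-2L}$. Apply \eqref{eq:main} and
Lemma~\ref{lem:var}.
\end{proof}

In practice one replaces $p$ by a large pilot sample, as in \cite{RB}. All
integrals in Algorithm~\ref{alg:main} then become finite sums that involve
only the surrogate.

\begin{corollary}[Finite pilot sample]
\label{cor:pilot}
In the setting of \eqref{eq:compete}, run the multifidelity version with the
empirical distribution $p_m$ of $m$ independent points from $p$. The
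estimate is unbiased for $P_F$, and its mean squared error is at most
$V+2\,\E P_F/m$.
\end{corollary}

\begin{proof}
For a design that ignores the pilot,
$\E(\int\sqrt\tau\,dp_m)^2\le\E\,u^2+\E P_F/m$, since $\tau\le\pi$. Apply
\eqref{eq:main} and Lemma~\ref{lem:var} given the pilot, and use
$U_n\le4nV$. The estimate is conditionally unbiased for $p_m(F)$, with mean
squared error at most $C(5nV+\E P_F/m)/N$. This is at most $V+\E P_F/m$ when
the constant in the bound on $N$ is large enough. Finally,
$\E(p_m(F)-P_F)^2\le\E P_F/m$.
\end{proof}

\section{Limits of the single-stage approach}
\label{sec:limits}

The three results of this section are proved in Appendix~\ref{app:limits}.

\subsection{The overhead is nearly sharp}

No rule for choosing proposal densities can replace $L\log L$ by
$o(L/\log L)$.

\begin{proposition}
\label{prop:sharp}
For arbitrarily large $L$, there is a Gaussian problem in which a two-stage
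sampler attains mean squared error at most $e^{-L}$ from $2n$ evaluations of
$g$, for some $n$, and the following holds. Every sampler in
Definition~\ref{def:class} that only evaluates $g$ on the support of $p$
needs at least $c\,nL/\log L$ evaluations to attain that error.
\end{proposition}

\subsection{The exponent matters}

The convergence theorem of \cite{RB} holds for every $\alpha\in(0,1]$, and
the default there is $\alpha=0.97$. At finite budgets the choice of $\alpha$
can be decisive.

\begin{proposition}
\label{prop:alpha}
Fix $\alpha\in(1/2,1]$. For all small $a>0$ and all $N$, there is a Gaussian
problem with $a\le\E P_F\le2a$ and $\MSE(\widehat P^{\rm IS}_N)\le4a^2/N$ in
which the following holds. Every sampler in Definition~\ref{def:class} that
makes $N$ draws from
\[
q_i=(1-\eta_i)\frac{\pi_{i-1}^\alpha}{\int\pi_{i-1}^\alpha\,dp}+\eta_i,
\qquad \eta_i\in[0,1],
\]
has mean squared error at least $a^{-(1-1/(2\alpha))}\,a^2/(8N)$.
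\end{proposition}

At $\alpha=0.97$ the loss is of order $P_F^{-0.48}$, whatever the
exploration schedule.

\subsection{Reuse saves a constant factor}

\begin{proposition}
\label{prop:reuse}
Take a sampler in Definition~\ref{def:class} whose weights $w_i$ are fixed
numbers. There is an unbiased two-stage sampler, with a random split of the
budget $\lceil en/(e-1)\rceil$, whose variance given $g$ is no larger.
\end{proposition}

The main advantage of a single stage is therefore that it supplies a
near-optimal training design automatically.

\section{Conclusions}
\label{sec:conclusions}

For Gaussian process surrogates, good importance samples are also good
training points. Drawing from the square-root biasing density matches every
surrogate-guided importance sampler, after the budget is multiplied by a
nearly logarithmic factor. A factor of about this size cannot be avoided.

\textbf{Known limitations.} The error bounds are averages under the prior
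that the sampler uses, so they do not cover estimated hyperparameters. The
constants in the proof are large, and we have not optimized them or run
experiments. We count measurements and not computing time. The comparison
class excludes biased plug-in estimates, antithetic and splitting
estimators, and weights that depend on later proposals, such as the
full-history balance heuristic of \cite{RB}. The exact worst-case overhead,
between $L/\log L$ and $L\log L$, remains open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Regard $q_i,w_i,h_i$ as part of the history before step $i$. Given that
history and $\xi$, the variable $Z_i$ has mean $\int w_i\one_F\,dp$. These
means add up to $P_F$. So $\widehat P$ is unbiased, and its mean squared
error is the sum of the expected conditional variances of the $Z_i$.

For a draw, let $X_i'$ be a second, conditionally independent point from
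$q_i$, and define $Z_i'$ from it. The expected conditional variance of $Z_i$
is $\frac12\E(Z_i'-Z_i)^2$. Given $\D_i$ and $X_i'$, the value $Z_i$ is
known, and $\one_F(X_i')$ is Bernoulli with parameter $\pi_i(X_i')$. Bounding
the conditional second moment of $Z_i'-Z_i$ below by its conditional variance
gives the first inequality in \eqref{eq:lower}.

On $\{q_i=0,\ w_i\ne0\}$ we have $\one_F=h_i$, so $\tau_i=0$ almost
everywhere there. Using $\pi(1-\pi)\ge\tau/2$, Cauchy--Schwarz and then
Lemma~\ref{lem:mono}, the second expression in \eqref{eq:lower} is at least
\[
\frac14\sum_i\E\Big(\int|w_i|\sqrt{\tau_i}\,dp\Big)^2
\ge\frac14\sum_i\E\Big(\int|w_i|\sqrt{\tau_n}\,dp\Big)^2
\ge\frac{\E\,u_n^2}{4n}.
\]
The last step uses $\sum_i|w_i|\ge1$. \qed

\subsection{The effect of one draw}
\label{app:step}

We treat both versions together. Write $v$ for $u$ in the multifidelity
version and for $\bar u$ in the plain version, and set $\chi=0$ and $\chi=1$
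respectively. In this subsection the current posterior is fixed, and all
expectations are taken under it.

\begin{lemma}
\label{lem:step}
Let $u_*$ be the value of $u$ after any design with $n$ further
measurements. Let $v_+$ be the value of $v$ after one draw of
Algorithm~\ref{alg:main} instead. Put
\[
W=\E\,u_*^2+\chi\,\E P_F^2+e^{-L},\qquad \Delta=\log(v^2/W),\qquad
c_0=10^{-6}/80.
\]
If $\Delta\ge32$, then at least one of the following holds:
\[
\text{\rm(I)}\quad \E\,v_+\le\Big(1-\frac{c_0}{n}\Big)v,
\qquad\qquad
\text{\rm(II)}\quad \E\,v_+^2\le\Big(1-\frac{c_0\Delta}{nL}\Big)v^2 .
\]
\end{lemma}

The proof shows that if one draw makes little progress, then no
$n$-dimensional subspace can tell typical proposal points apart. A change of
measure then shows that no adaptive design makes much progress either.

\begin{proof}
Note that $\Delta\le L$, since $v\le1$. Let $\Phi$ be the standard normal
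distribution function and let $\kappa(z)=\Phi'(z)/\Phi(-z)$. A standard
normal variable conditioned to exceed $z$ has mean $\kappa(z)$ and variance
$1-\kappa'(z)\in(0,1)$. In particular, $\kappa$ is increasing and
$1$-Lipschitz, and
\[
\max\{z,0.79\}\le\kappa(z)\le z+1\qquad(z\ge0).
\]

\medskip\noindent\textbf{Step 1 (Typical proposal points).}
Let $E_x$ be the event that the current surrogate misclassifies $x$
(multifidelity version), or that $x\in F$ (plain version). The proposal is
the measure $dq=\sqrt{\Pp(E_x)}\,dp/v$. If $\sigma(x)>0$, then up to a null
event
\[
E_x=\{\xi(\phi_x)>z_x\},
\]
where $\phi_x$ is a unit vector orthogonal to all past measurements. Here
$z_x=|t-\mu(x)|/\sigma(x)$ in the multifidelity version, and
$z_x=(t-\mu(x))/\sigma(x)$ in the plain version. Let
\[
A=\{x:\ \sigma(x)>0,\ 0\le z_x\le2\sqrt L\}.
\]
On $A$, both versions have $\Pp(E_x)=\tau(x)=\Phi(-z_x)$.

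The set $\{z_x>2\sqrt L\}$ has $q$-mass at most $e^{-L}/v\le e^{-\Delta/2}$.
Any other $q$-mass outside $A$ occurs only in the plain version and lies in
$\{\pi>1/2\}$. It is at most $\sqrt2\,\E P_F/v\le\sqrt2\,e^{-\Delta/2}$. Hence
$q(A)\ge1/2$. Set
\[
\nu=q(\,\cdot\mid A),\qquad a_x=\kappa(z_x)\,\phi_x,\qquad B=3\sqrt L,
\]
so that $|a_x|\le B$ on $A$.

\medskip\noindent\textbf{Step 2 (Progress from one draw).}
Suppose two probability densities $\ell_1,\ell_2$ on $\mathbb R$, with respect
to any reference measure, have variances at most $1$ and means that differ
by $\delta$. Let $s_0$ be the midpoint of the means. Apply Cauchy--Schwarz to
$\int(s-s_0)(\sqrt{\ell_1}+\sqrt{\ell_2})(\sqrt{\ell_1}-\sqrt{\ell_2})$. This
gives $\delta^2\le(4+\delta^2)(2-2\int\sqrt{\ell_1\ell_2})$, and so
\begin{equation}
\label{eq:hellinger}
\int\sqrt{\ell_1\ell_2}\le1-\tfrac1{10}\min\{1,\delta^2\}.
\end{equation}

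Suppose the draw lands at $y$, and let $\ell_x=\Pp(E_x\mid g(y))/\Pp(E_x)$.
The updated $\tau(x)$ is at most the updated probability that the old label
is wrong. So in both versions
\[
v_+\le v\int\sqrt{\ell_x}\,dq(x).
\]
Since $\E\,\ell_x=1$, we always have $\E\sqrt{\ell_x}\le1$ and
$\E\sqrt{\ell_x\ell_{x'}}\le1$. For $x,y\in A$, the function $\ell_x$ is the
density of $\xi(\phi_y)$ given $E_x$, relative to the standard normal law.
This conditional law has mean $\ip{a_x}{\phi_y}$ and variance at most $1$.
Define
\[
\gamma_1=\iint\ip{\phi_x}{\phi_y}^2\,d\nu\,d\nu,\qquad
\gamma_2=\iiint\min\{1,\ip{a_x-a_{x'}}{\phi_y}^2\}\,d\nu\,d\nu\,d\nu .
\]
Apply \eqref{eq:hellinger} to the pairs $(\ell_x,1)$ and
$(\ell_x,\ell_{x'})$. With $q(A)\ge1/2$ and $\kappa^2\ge1/2$, we obtain
\[
\E\,v_+\le(1-\gamma_1/80)\,v,\qquad \E\,v_+^2\le(1-\gamma_2/80)\,v^2 .
\]
It therefore suffices to derive a contradiction from
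\begin{equation}
\label{eq:contra}
\gamma_1<10^{-6}/n,\qquad \gamma_2<\beta:=10^{-6}\Delta/(nL).
\end{equation}

\medskip\noindent\textbf{Step 3 (No subspace is informative).}
By \eqref{eq:contra}, there is $x_0\in A$ such that the function
\[
\psi(x)=\int\min\{1,\ip{a_x-a_{x_0}}{\phi_y}^2\}\,d\nu(y)
\]
has $\nu$-mean at most $\beta$. Let $A'=\{x\in A:\psi(x)\le2\beta\}$ and
$\nu'=\nu(\,\cdot\mid A')$. Then $\nu(A')\ge1/2$, so $\nu'\le2\nu$. Since
$\min\{1,(r+s)^2\}\le2\min\{1,r^2\}+2\min\{1,s^2\}$,
\begin{equation}
\label{eq:quiet}
\int\min\{1,\ip{a_x-a_{x'}}{\phi_y}^2\}\,d\nu'(y)\le16\beta
\qquad\text{for all }x,x'\in A'.
\end{equation}

Let $\Pi$ be any orthogonal projection of rank at most $n$. The operator
$\int\phi_x\otimes\phi_x\,d\nu'$ has squared Hilbert--Schmidt norm at most
$4\gamma_1$. Hence
\begin{equation}
\label{eq:lambda}
\int|\Pi\phi_x|^2\,d\nu'\le\sqrt{4n\gamma_1}\le1/4 .
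\end{equation}

Next let $m=\lceil1/(64\beta)\rceil$. Draw $x_1,x_1',\dots,x_m,x_m'$
independently from $\nu'$, and put $d_i=a_{x_i}-a_{x_i'}$. Call the index $i$
good if
\[
\sum_{j\ne i}\big(\ip{d_i}{\phi_{x_j}}^2+\ip{d_i}{\phi_{x_j'}}^2\big)<1 .
\]
If this sum is at least $1$, so is the sum of its terms truncated at $1$. By
\eqref{eq:quiet} and Markov's inequality, given $(x_i,x_i')$ the index $i$ is
good with probability at least $1-32(m-1)\beta\ge1/2$.

Consider the Gram matrix of the good vectors $d_i$. Its diagonal entries are
at most $4B^2$. In each row, the squares of the off-diagonal entries add up
to at most $2B^2$. The sum of its $n$ largest eigenvalues is therefore at
most $4B^2n+\sqrt{n}\sqrt{2B^2m}$. By Ky Fan's maximum principle,
\[
\sum_{i\text{ good}}|\Pi d_i|^2\le4B^2n+\sqrt{2B^2nm}\le5B^2n+m/2 .
\]
Taking expectations gives
\[
\E|\Pi d_1|^2\le10B^2n/m+1\le5760\,nL\beta+1\le\Delta/160+1 .
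\]
Put $\bar a=\int a_x\,d\nu'$ and $\omega_x=z_x\phi_x-\bar a$. We have
$\E|\Pi d_1|^2=2\int|\Pi(a_x-\bar a)|^2d\nu'$ and $|a_x-z_x\phi_x|\le1$. Thus
\begin{equation}
\label{eq:K}
\int|\Pi\omega_x|^2\,d\nu'\le K:=3+\Delta/160 .
\end{equation}
The measure $\nu'$ and the vector $\bar a$ do not depend on $\Pi$. So
\eqref{eq:lambda} and \eqref{eq:K} hold for all projections of rank at most
$n$ simultaneously.

\medskip\noindent\textbf{Step 4 (No adaptive design is informative).}
Run the competing design. Orthonormalize its measurement vectors against the
past and against each other. This gives vectors $e_1,\dots,e_n$, each
determined before its outcome is seen, with $e_i=0$ for a redundant
measurement. Let $\Pi$ be the random projection onto their span, and put
$M(f)=\sum_i\ip{f}{e_i}\xi(e_i)$. Define a new law for the history of this
design by
\[
\frac{d\Q}{d\Pp}=\exp\big(M(\bar a)-\tfrac12|\Pi\bar a|^2\big).
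\]
Under $\Q$, each nonredundant outcome $\xi(e_i)$ is conditionally normal with
mean $\ip{\bar a}{e_i}$ and variance $1$. So for fixed $f$, the variable
$\widetilde M(f)=M(f)-\ip{\Pi f}{\bar a}$ is a sum of martingale
differences, and
\begin{equation}
\label{eq:isometry}
\E_\Q\widetilde M(f)^2=\E_\Q|\Pi f|^2 .
\end{equation}

Draw $x\sim\nu'$ independently of the history, and drop the subscript $x$.
Put
\[
\lambda=|\Pi\phi|^2,\qquad s=\ip{\Pi\phi}{\omega}-\widetilde M(\phi),\qquad
G=\{\lambda\le1/2\}.
\]
By \eqref{eq:lambda}, $G$ has probability at least $1/2$ under
$\Q\otimes\nu'$. On $G$, the updated misclassification probability is
$\tau_*=\Phi(-|z_*|)$, where
\[
z_*=\frac{z-M(\phi)}{\sqrt{1-\lambda}}
=\frac{z(1-\lambda)+s}{\sqrt{1-\lambda}} .
\]
The second equality uses $\bar a=z\phi-\omega$. The same substitution gives
\begin{align*}
\frac{z^2-z_*^2}{2}&=\frac{z^2\lambda}{2}-zs-\frac{s^2}{2(1-\lambda)},\\
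\log\frac{d\Pp}{d\Q}
=-\widetilde M(\bar a)-\frac{|\Pi\bar a|^2}{2}
&=-\frac{z^2\lambda}{2}+zs+\widetilde M(\omega)-\frac{|\Pi\omega|^2}{2}.
\end{align*}
The terms $z^2\lambda/2$ and $zs$, which can be large for a rare event,
cancel when these two lines are added.

On $G$ we have $|z_*|\le z+\sqrt2|s|$, so
$\kappa(|z_*|)/\kappa(z)\le1+2|s|\le e^{2|s|}$. Also
$\tau_*/\tau=e^{(z^2-z_*^2)/2}\kappa(z)/\kappa(|z_*|)$. It follows that, on
$G$,
\[
\frac{\tau_*}{\tau}\,\frac{d\Pp}{d\Q}\ge e^{-R},\qquad
R=|\widetilde M(\omega)|+\tfrac12|\Pi\omega|^2+s^2+2|s| .
\]
Moreover $s^2\le|\Pi\omega|^2+2\widetilde M(\phi)^2$ on $G$. From
\eqref{eq:lambda}--\eqref{eq:isometry} and $K\ge3$,
\[
\E_{\Q\otimes\nu'}[R\,\one_G]\le\sqrt K+K/2+(K+1)+2\sqrt{K+1}\le4K .
\]
Jensen's inequality, applied conditionally on $G$, gives
$\E_{\Q\otimes\nu'}[e^{-R/2}\one_G]\ge\frac12e^{-4K}$.

Finally, $u_*\ge v\,q(A')\int\sqrt{\tau_*/\tau}\,d\nu'$ and $q(A')\ge1/4$.
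Therefore
\[
\E\,u_*^2\ge\frac{v^2}{16}\,
\E_\Q\Big(\int\sqrt{\frac{\tau_*}{\tau}\frac{d\Pp}{d\Q}}\,d\nu'\Big)^2
\ge\frac{v^2}{16}\Big(\frac{e^{-4K}}{2}\Big)^2 .
\]
So $\Delta\le\log64+8K=\log 64+24+\Delta/20$. This forces $\Delta<30$, a
contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

If $L<32$, then \eqref{eq:main} holds with constant $e^{32}$ because
$v_N\le1$. So assume $L\ge32$ in Steps 1--3. Fix a design with $n$
measurements. Run it on the same $\xi$ as the sampler, with independent
randomness, and call its history $\D^*$. Define
\[
W_k=\E\big[u(\D_k,\D^*)^2+\chi P_F^2\ \big|\ \D_k\big]+e^{-L}.
\]
By Lemma~\ref{lem:mono}, applied to the combined histories, $W_k$ is a
supermartingale. It starts at $W_0=\E\,u(\D^*)^2+\chi\,\E P_F^2+e^{-L}$. Given
$\D_k$, the fixed design is still a design with $n$ measurements. Hence
Lemma~\ref{lem:step} applies at time $k$ with $W=W_k$.

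Call step $k+1$ \emph{fast} if inequality (I) holds at time $k$, and
\emph{slow} otherwise. The type of a step is known before it is taken.

\medskip\noindent\textbf{Step 1 (Fast steps).}
Let $J_k$ count the fast steps up to time $k$. Then $v_k(1-c_0/n)^{-J_k}$ is a
supermartingale. Since $v_N^2\le v_N$ and $v_0\le1$, the choice
$j^*=\lceil nL/c_0\rceil$ gives
\begin{equation}
\label{eq:fast}
\E\big[v_N^2\one_{\{J_N\ge j^*\}}\big]\le e^{-L}.
\end{equation}

\medskip\noindent\textbf{Step 2 (Slow steps).}
Let $32\le D\le L$ and $r=c_0D/(nL)$. At a slow step,
\[
\E[v_{k+1}^2\mid\D_k]\le(1-r)\,v_k^2+r\,e^DW_k .
\]
Indeed, this follows from Lemma~\ref{lem:mono} if $v_k^2\le e^DW_k$, and
from (II) otherwise.

Let $T_i$ be the time at which the $i$th slow step is completed, with
$T_0=0$. Put $y_i=\E[v_{T_i}^2\one_{\{T_i<\infty\}}]$. Both $T_i$ and
$T_{i+1}-1$ are stopping times. Optional stopping for the nonnegative
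supermartingales $v_k^2$ and $W_k$ gives $y_{i+1}\le(1-r)y_i+re^DW_0$, and so
\[
y_{i+j}\le e^{-rj}y_i+e^DW_0 .
\]
Thus at most $2nL/c_0$ slow steps improve a bound $y_i\le2e^{2D}W_0$ to the
bound $2e^DW_0$.

Start with $D$ equal to the largest power of two not exceeding $L$. Then
$y_0\le1\le e^{2D}W_0$. Halve $D$ repeatedly, ending with $D=32$. We obtain
\begin{equation}
\label{eq:slow}
y_{i^*}\le2e^{32}W_0\qquad\text{for some }i^*\le(2nL/c_0)\log_2L .
\end{equation}

\medskip\noindent\textbf{Step 3 (Combining the two).}
If $N\ge i^*+j^*$, then $J_N\ge j^*$ or $T_{i^*}\le N$. By optional stopping,
$\E[v_N^2\one_{\{T_{i^*}\le N\}}]\le y_{i^*}$. With \eqref{eq:fast} and
\eqref{eq:slow}, this gives $\E\,v_N^2\le C_1W_0$, where $C_1=3e^{32}$. Taking
the infimum over designs proves \eqref{eq:main} with the constant $C_1$.

\medskip\noindent\textbf{Step 4 (Comparison of estimators).}
Suppose a competitor has mean squared error at most $V=e^{-L}$. Then
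$U_n\le4nV$ by Proposition~\ref{prop:lower}. By Lemma~\ref{lem:var}, the
error of Algorithm~\ref{alg:main} is at most
$C_1(5nV+\chi\,\E P_F^2)/N$. This proves \eqref{eq:compete} once
$N\ge5C_1n$, which holds when $C$ is large enough. \qed

\subsection{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $t$ be large, and put $P=\Phi(-t)$, $n=\lceil t^2\rceil$ and
$b=\lfloor t^2/(8\log n)\rfloor$. Let $p$ be uniform on $nb$ points, arranged
in $n$ blocks of size $b$, at which $g$ takes independent standard normal
values. Add $n$ points of $p$-measure zero. At the $j$th of them, let $g$
equal $S_j$, the sum over block $j$ divided by $\sqrt b$.

The two-stage sampler first evaluates $S_1,\dots,S_n$. A value in block $j$
is then normal with mean $S_j/\sqrt b$ and variance $1-1/b$. By Chernoff's
bound with parameter $t$, its failure probability satisfies
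\[
\pi^{(j)}\le\exp\big(-t^2/2-t^2/(2b)+tS_j/\sqrt b\big).
\]
Hence, for large $t$,
\[
\big(\E\sqrt{\pi^{(j)}}\big)^2\le e^{-t^2/2-t^2/(4b)}\le e^{-t^2/2}n^{-2}
\le P/n .
\]
The blocks are independent and $\E\,\pi^{(j)}=P$, so $\E\,u^2\le2P/n$. Now
make $n$ draws from the frozen multifidelity proposal. Their average has mean
squared error at most $V:=2P/n^2$. Note that $L=\log(1/V)\sim t^2/2$.

Now take a sampler that makes $N\le nb/2$ evaluations, all on the support of
$p$. At least half of the points still have $\tau=P$, so $u_N^2\ge P/4$. By
\eqref{eq:lower}, its error is at least $P/(16N)\ge P/(8nb)$. This exceeds
$V$ because $n>16b$. Finally, $nb/2\ge c\,nL/\log L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
Put $b=a^{1-1/(2\alpha)}$ and $\theta=(a/b)^2=a^{1/\alpha}$. Take $a$ so small
that $a+b\le1$ and $\theta\le1/2$. Let a set of mass $a$ fail surely. Let a
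set of mass $b$ consist of $2N$ equal atoms with independent Gaussian values,
each failing with probability $\theta$. Let the rest be surely safe. Then
$\E P_F=a+a^2/b\le2a$ and $\bar u_0=2a$. The bound for
$\widehat P^{\rm IS}_N$ follows from Lemmas~\ref{lem:mono} and~\ref{lem:var}.

At all times $\int\pi^\alpha dp\ge a=\theta^\alpha$. So $0<q_i\le1$ on every
atom that has not been evaluated. Atoms of total mass at least $b/2$ are
never evaluated, and $\sum_iw_i^2\ge1/N$ on each of them. The first
inequality in \eqref{eq:lower} gives
\[
\MSE\ge\frac12\cdot\frac b2\cdot\frac{\theta(1-\theta)}{N}
\ge\frac{a^2}{8bN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
Condition on $g$ throughout. For $w_k\ne0$, let $V_k$ be the variance of
$Z_k/w_k$. The given estimator has variance $\sum_kw_k^2V_k$. Put
$m=\lceil en/(e-1)\rceil$ and $S=\sum_{k\le n}w_k^2(m-k+1)$.

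Choose $k$ with probability $w_k^2(m-k+1)/S$. Run the first $k-1$ steps,
freeze $q_k$ and $h_k$, and average $m-k+1$ conditionally independent copies
of $Z_k/w_k$. This estimator is unbiased and has variance
$\sum_kw_k^2V_k/S$. By Cauchy--Schwarz,
\[
1=\Big(\sum_kw_k\Big)^2\le S\sum_{k=1}^n\frac1{m-k+1}
\le S\log\frac{m}{m-n}\le S.\qedhere
\]
\end{proof}

\end{document}
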